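# A short consistency proof for two-stage lasso sliced inverse regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-stage lasso sliced inverse regression estimates the index space of a sparse multiple index model with endogenous covariates. Nghiem, Hui, Muller and Welsh (2024) introduced the method and stated a theorem on its estimation and selection consistency. In this article, we give a short, self-contained proof. One maximal inequality handles the random slices, and one lasso inequality handles both stages. The argument also lowers the dependence on the first stage sparsity from $r$ to $\sqrt r$. The original proof treats two quantities as constants: the reciprocal of the overlap between the sample and population eigenvectors, and the $\ell_1$ norm of the index vectors. We keep both visible, the second being needed only for selection, and show by Gaussian examples that the theorem is false without them. We also give a dimension condition under which the overlap tends to one, so that the estimation bound holds as originally printed.

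## 1 Introduction

Sufficient dimension reduction seeks a few linear combinations $B^\top X$ of covariates $X\in\mathbb R^p$ through which they act on an outcome $y$. Sliced inverse regression (SIR; Li, 1991) recovers the column space of $B\in\mathbb R^{p\times d}$ from the means of $X$ within slices of $y$. When the covariates are endogenous but instruments $Z\in\mathbb R^q$ are available, a natural model is

$$y=f(B^\top X,\varepsilon),\qquad X=\Gamma^\top Z+U,\qquad Z\perp(U,\varepsilon),\tag{1}$$

where $f$ is unknown and $U$ and $\varepsilon$ may be dependent.

For exogenous covariates, Lin et al. (2018) showed that SIR generally requires $p/n\to0$, and Lin et al. (2019) went beyond this range by running a lasso on a pseudo-response. For endogenous covariates and a linear outcome, two-stage lasso estimators were analysed by Zhu (2013), Lin et al. (2015) and Gold et al. (2020). Nghiem et al. (2024), henceforth NHMW, joined these two lines of work. Their main result is their Theorem 4, with single index versions in their Theorems 2 and 3. Its proof combines $\ell_1$ bounds for the first stage, an entrywise analysis of the SIR matrix through concomitants of order statistics, eigenvector results imported from Lin et al. (2019), a trace inequality for $d>1$, and a perturbation bound for inverse Gram matrices. We know of no other proof.

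In this article, we use none of these five ingredients. A sample eigenvector is essentially a linear combination of slice means. By the linearity condition, its component outside the target space is then an average of centred variables, plus the first stage prediction error. To control the coefficients of the combination we need a lower bound on the $d$th sample eigenvalue, and this comes from testing the SIR matrix on the column space of $B$. The second stage is then an ordinary lasso problem, for every $d$.

The theorem of NHMW is not true with all of its constants independent of $n$. We therefore prove it with the quantities that their proof absorbs into constants written out. Section 3.3 gives the exact comparison and the counterexamples. It also identifies one range of dimensions in which, for one of the two versions of the estimator, we need a larger penalty than theirs.

Several ideas are borrowed. Identity (4) and the projected eigenvector used as a target come from Lin et al. (2019), and are also used by NHMW. Portier (2016) treated random slices through an empirical process. Lemma 3 is a variant of the inequality of Bickel et al. (2009), with an approximation error as in Belloni et al. (2012). The selection argument is the primal-dual witness construction of Wainwright (2009).

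We use the following notation. For a matrix, $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are operator norms, $\|\cdot\|_{\max}$ is the largest absolute entry, and $\mathcal P(\cdot)$ is the orthogonal projection onto the column space. For $u,v\in\mathbb R^n$, put $\langle u,v\rangle_n=u^\top v/n$ and $\|u\|_n^2=\langle u,u\rangle_n$. Sample averages are written $E_n$. For an index set $J$, let $\mathcal C(J)=\{v:\|v_{J^c}\|_1\le3\|v_J\|_1\}$.

## 2 The two-stage lasso SIR estimator

We observe $n$ independent copies of $(y,X,Z)$ from (1), with $Z$ and $U$ centred. Without loss of generality $B^\top B=I_d$. The nonzero rows of $B$ form a set $S$ of size $s<p$, and each column $\gamma_j$ of $\Gamma$ has at most $r$ nonzero entries, where $1\le r\le q$. Put $\sigma_j^2=\operatorname{var}(U_j)$ and

$$W=\Gamma^\top Z,\quad \Sigma=\operatorname{cov}(W),\quad \Lambda=\operatorname{cov}\{E(W\mid y)\},\quad a=\sqrt{\frac{\log pq}{n}},\quad \zeta=\sqrt r\,a.$$

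Let $\lambda_d$ be the $d$th largest eigenvalue of $\Lambda$, let $\eta\in\mathbb R^{p\times d}$ hold its leading orthonormal eigenvectors, and set $Q=I-\eta\eta^\top$. The data matrices, each with $n$ rows, are $\mathcal X,\mathcal Z,\mathcal U,\mathcal W$. A subscript on a data matrix selects a column.

In stage 1, we compute

$$\hat\gamma_j\in\arg\min_\gamma\ \tfrac12\|\mathcal X_j-\mathcal Z\gamma\|_n^2+\mu_{1j}\|\gamma\|_1,\qquad \mu_{1j}=C_1\sigma_ja.\tag{2}$$

Write $\hat{\mathcal X}=\mathcal Z\hat\Gamma$, $\hat\Sigma=\hat{\mathcal X}^\top\hat{\mathcal X}/n$ and $F=\hat{\mathcal X}-\mathcal W$.

In stage 2, the observations are sorted by $y$ into $H$ slices of equal size. Let $\Pi$ be the projection of $\mathbb R^n$ that averages within slices, and put

$$D=\Pi-\theta(I-\Pi),\qquad \hat\Lambda=\hat{\mathcal X}^\top D\hat{\mathcal X}/n,\qquad \theta\in\{0,\ H/(n-H)\}.$$

NHMW define their estimator with $\theta=H/(n-H)$, while their proof of Theorem 2 works with $\theta=0$, as do Lin et al. (2019). We treat both versions together.

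Let $(\hat\lambda_k,\hat\eta_k)$, $k\le d$, be the leading eigenpairs of $\hat\Lambda$, with $\hat\eta=(\hat\eta_1,\dots,\hat\eta_d)$ orthonormal. The columns of the estimator $\hat B$ are

$$\hat\beta_k\in\arg\min_\beta\ \tfrac12\|\tilde y_k-\hat{\mathcal X}\beta\|_n^2+\mu\|\beta\|_1,\qquad \tilde y_k=\hat\lambda_k^{-1}D\hat{\mathcal X}\hat\eta_k,\tag{3}$$

and $\hat S$ is the set of nonzero rows of $\hat B$. The eigenvalue equation reads

$$\hat\eta_k=\hat{\mathcal X}^\top\tilde y_k/n.\tag{4}$$

Section 3 of NHMW divides $\hat\Lambda$ by the slice size once more, but their proofs use (4), which fixes the normalization above.

## 3 Theoretical analysis

We assume the following conditions throughout. The numbers $K,\kappa,d,H$ are fixed, while $p,q,r,s,\lambda_d$ may vary with $n$.

**Condition A.** $E(W\mid B^\top X)$ is linear in $B^\top X$.

**Condition B.** $\|Z\|_{\psi_2}\le K$, $\operatorname{cov}(Z)\succeq K^{-1}I$ and $\|\Gamma\|_2\le K$. Also $0<\sigma_j\le K$ and $\|U_j\|_{\psi_2}\le K\sigma_j$ for all $j$.

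**Condition C.** $rsa\to0$.

**Condition D.** $\lambda_d>0$, and $v^\top\Sigma v\ge\kappa\|v\|_2^2$ for all $v\in\mathcal C(S)$, where $\kappa>0$.

**Condition E.** The law of $y$ is continuous. For the partition of $\mathbb R$ into intervals $I_1,\dots,I_H$ of probability $1/H$, and for all $v\in\mathbb R^q$,

$$\frac1H\sum_{h=1}^H\operatorname{var}\{v^\top E(Z\mid y)\mid y\in I_h\}\le\frac12\operatorname{var}\{v^\top E(Z\mid y)\}.$$

Conditions A–C are contained in the model and Conditions 2–6 of NHMW, except for the tail bound on $U_j$, which underlies the first stage result they quote. Condition D is also implicit there: their bound involves $\lambda_d^{-1/2}$, and their Appendix C.2 assumes the restricted eigenvalue inequality in order to produce their constant $\kappa_2<\kappa$.

Their Condition 8 is sliced stability (Lin et al., 2018, Definition 1 and Remark 1). It gives the inequality in Condition E with $O(H^{-\vartheta})$, $\vartheta>0$, in place of $1/2$. For a continuous outcome, Condition E thus holds for every large fixed $H$, which is the setting of the results NHMW import. Huang et al. (2023) use a similar weakening. We do not need the bound $\|\Gamma\|_1\le L$ or Condition 7 of NHMW.

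Below, $n$ is sufficiently large and $C_1$ is a sufficiently large constant. The positive constants $c,C$ may change from line to line and depend only on $K,\kappa,d,H,C_1$. Proofs of the lemmas and the theorem are in Appendix A.

**Lemma 1.** *$\Sigma$ maps $\operatorname{col}(B)$ bijectively onto $\operatorname{col}(\eta)$, and $E(QW\mid y)=0$.*

All the probability bounds we need are collected in the next lemma. Let $\mathcal V$ consist of the constant $1$ and the coordinates of $Z$, $U$, $W$, $QW$ and $B^\top W$. Write $\sigma(V)=(EV^2)^{1/2}$.

**Lemma 2.** *There is an event $\mathcal E$ of probability at least $1-(pq)^{-1}$ on which, for all $V,V'\in\mathcal V$ and all intervals $I=(t,t']$ with $-\infty\le t<t'\le\infty$,*

$$|(E_n-E)VV'|\le Ca\,\sigma(V)\sigma(V'),\tag{5}$$

$$|(E_n-E)V1(y\in I)|\le Ca\,\sigma(V),\tag{6}$$

$$\|\mathcal W\|_2^2\le C\{n+\min(p,q)\}.\tag{7}$$

*Here $C$ does not depend on $C_1$.*

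### 3.1 First stage results

The following deterministic inequality serves both stages.

**Lemma 3.** *Let $|J|=m\ge1$, and suppose $k_1\|v\|_2\le\|Av\|_n\le k_2\|v\|_2$ on $\mathcal C(J)$, with $k_1>0$. Let $t=Ab+t_1+t_2$, where $b$ is supported in $J$ and, for some $\mu>0$,*

$$\|A^\top t_1/n\|_\infty\le\mu/2,\qquad \|t_2\|_n\le\sqrt m\,\mu.$$

*Then every minimizer $\hat b$ of $\frac12\|t-A\beta\|_n^2+\mu\|\beta\|_1$ satisfies*

$$\|\hat b-b\|_2+\|A(\hat b-b)\|_n\le C(k_1,k_2)\sqrt m\,\mu.$$

From the first stage we need only the prediction error.

**Lemma 4.** *On $\mathcal E$, we have $\|F_j\|_n^2\le C\min(\zeta^2,\Sigma_{jj})$ for all $j$, and $\|\hat\Sigma-\Sigma\|_{\max}\le C\zeta$.*

### 3.2 Second stage results

Put $\Psi=\|\eta\eta^\top\|_1$ and

$$N=\sum_{j=1}^p\min(\zeta^2,\Sigma_{jj}),\qquad \omega^2=\frac1{\lambda_d}+\frac{\theta\{N+\min(p,q)/n\}}{\lambda_d^2},\qquad \mu_0=(1+\Psi)\,\omega\,\zeta.$$

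For $\theta=0$, this is simply $\mu_0=(1+\Psi)\{r\log(pq)/(n\lambda_d)\}^{1/2}$.

**Lemma 5.** *There is a constant $c_0>0$ such that, if $s\zeta^2\le c_0\lambda_d$, then on $\mathcal E$ and for all $k\le d$,*

$$\hat\lambda_k\ge c\lambda_d,\qquad \|Q\hat\eta_k\|_\infty\le C\mu_0,\qquad \|Q\hat\eta_k\|_2^2\le C\omega^2N.$$

Define the *overlap* $\tau\in[0,1]$ as the smallest singular value of $\eta^\top\hat\eta$. By Lemma 1, there is a unique matrix $\tilde B=(\tilde\beta_1,\dots,\tilde\beta_d)$ with columns in $\operatorname{col}(B)$ such that $\Sigma\tilde B=\eta\eta^\top\hat\eta$.

**Theorem 1.** *Assume Conditions A–E, and let $C_2\mu_0\le\mu\le\sqrt{d/s}$ for a sufficiently large constant $C_2$. With probability at least $1-(pq)^{-1}$, the following statements hold.*

*(a) The estimation error satisfies*

$$\|\mathcal P(\hat B)-\mathcal P(B)\|_F\le C\sqrt s\,\mu/\tau.$$

*(b) Suppose also that $\|\Sigma_{S^cS}\Sigma_{SS}^{-1}\|_\infty\le1-\alpha$ for a fixed $\alpha\in(0,1]$, and that $\mu\ge C_2\|B\|_1\zeta$, where $C_2$ may depend on $\alpha$. Put $\varphi=\|\Sigma_{SS}^{-1}\|_\infty$. Then $\hat S\subseteq S$, with equality whenever*

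$$\min_{j\in S}\max_{k\le d}|\tilde B_{jk}|>\frac{2\varphi\mu}{2-\alpha}.\tag{8}$$

*(c) The overlap satisfies $\tau^2\ge1-C\omega^2N$.*

The upper bound on $\mu$ loses nothing for estimation or exact selection. Beyond it, (a) is trivial because its left side is at most $\sqrt{2d}$. Likewise (8) is impossible, because $\|\tilde B\|_F\le\sqrt d\,\|\Sigma_{SS}^{-1}\|_2\le\sqrt d\,\varphi$.

### 3.3 Relation to the original theorem

NHMW choose the second stage penalty

$$\mu_*=C_*\Big(\rho_1\sqrt{\tfrac{\log q}{n}}+\rho_2\,r\sqrt{\tfrac{\log pq}{n}}\Big),$$

where $\rho_1=L^2+\lambda_d^{-1/2}L(1+\Psi)$ and $\rho_2=L\max_j\sigma_j+\lambda_d^{-1/2}(1+\Psi)\Psi_2$. Here $\Psi_2$ is the $1$-norm of a nonzero projection, so $\Psi_2\ge1$. Their Theorem 4(a) asserts that, with high probability,

$$\|\mathcal P(\hat B)-\mathcal P(B)\|_F\le C\sqrt s\,\mu_*/\kappa_2.\tag{9}$$

**Corollary 1.** *Take $\mu=\mu_*$ with $C_*$ sufficiently large. If $\theta\ne0$, suppose that $\omega^2=O(r/\lambda_d)$. With probability at least $1-(pq)^{-1}$:*

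1. *Inequality (9) holds with $C/\tau$ in place of $C$.*
2. *If $\omega^2N\to0$, then (9) holds as printed.*
3. *If $\|B\|_1$ is bounded, then the incoherence condition in Theorem 1(b) and (8) together imply $\hat S=S$.*

This follows from Theorem 1 and the remark after it, since $\mu_*\ge C_*(1+\Psi)(r/\lambda_d)^{1/2}\zeta\ge C_2\mu_0$.

Both $\tau$ and $\|B\|_1$ are present in the original argument. For $d=1$, the proof of Theorem 2 in NHMW begins by setting $C=4/\|\tilde\beta\|_2$, which equals $4\xi/\tau$ with $\xi=\|\Sigma\beta\|_2$. It later absorbs $\|\tilde\beta\|_1$ into another constant.

For $d=1$, condition (8) reads $\min_{j\in S}|\beta_j|>2\xi\varphi\mu/\{(2-\alpha)\tau\}$, which is the inequality their selection proof uses. Their statement places $\eta^\top\hat\eta$ in the numerator instead, where reversing the sign of $\hat\eta$ would make the condition vacuous.

To interpret the conditions on $\omega$, consider the regime of NHMW, in which $\lambda_d\asymp1$ and their Condition 7 gives $q\asymp n^{1/\alpha_0}$ for some $\alpha_0>1/2$. We have $N\le p\zeta^2$ and $N\le\operatorname{tr}\Sigma\le Cq$. Thus $\omega^2=O(r/\lambda_d)$ whenever $q=O(n)$ or $p\log(pq)=O(n^2)$. This includes every design in which the $\Sigma_{jj}$ are bounded away from zero, since then $p=O(q)$. If $\theta\ne0$ and both growth bounds fail, Theorem 1 still applies but may require a penalty larger than $\mu_*$.

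In the same regime, $\omega^2N\to0$ whenever $p_0r\log(pq)=o(n)$, where $p_0$ counts the nonzero columns of $\Gamma$. In particular, for bounded $r$ and $p=O(q)$, the printed bound (9) holds for every $\alpha_0>1$. The next result, proved in Appendix B, shows that it can fail for every $\alpha_0\in(1/2,1)$.

**Proposition 1.** *Take either value of $\theta$ and $\mu=\mu_*$, with any sufficiently large constants $C_1,C_*$. For each statement below there is a Gaussian model with $d=1$, $p=q$ and $r\le2$, satisfying Conditions A–E and Conditions 2–9 of NHMW, in which the statement holds with probability tending to one.*

*(i) For any prescribed $\alpha_0\in(1/2,1)$, we have $s=2$, $\mu_*\to0$, $\tau\le C\sqrt{n/p}\to0$, and*

$$\|\mathcal P(\hat B)-\mathcal P(B)\|_F\ge c\min(1,\mu_*/\tau).$$

*(ii) We have $\|B\|_1\to\infty$ and $\tau\to1$, and (8) holds, yet $\hat S\ne S$.*

Hence the factor $1/\tau$ in Theorem 1(a) is sharp, and the requirement involving $\|B\|_1$ in Theorem 1(b) cannot be dropped.

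## 4 Discussion

In this paper, the analysis of two-stage lasso SIR is reduced to uniform control of slice sums and one lasso inequality. Theorem 1 allows $p$ and $q$ to grow exponentially, but it gives the rate (9) only when the overlap stays away from zero. Part (c) is a sufficient condition for this, and we do not claim that it is necessary.

When the overlap vanishes, the target $\tilde B$ shrinks and a deterministic penalty becomes too large relative to it. Lin et al. (2019) avoid this for exogenous Gaussian covariates by scaling the penalty with $\hat\lambda_k^{-1/2}$. Future work could determine whether that scaling restores (9) when the design is itself estimated.

## Appendix A. Technical proofs

### A.1 Proof of Lemma 1

Take $v$ with $v^\top\Sigma B=0$, and put $V=v^\top W$ and $T=B^\top W$. The variable $V$ is centred and uncorrelated with $B^\top X=T+B^\top U$, so Condition A gives $E(V\mid B^\top X)=0$. By independence,

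$$0=E(Ve^{it^\top B^\top X})=E(Ve^{it^\top T})\,E(e^{it^\top B^\top U}),\qquad t\in\mathbb R^d.$$

The second factor is nonzero near the origin. The first is real analytic because $(V,T)$ is sub-Gaussian, so it vanishes identically. Hence $E(V\mid T)=0$.

Since $(U,\varepsilon)$ is independent of $(V,T)$ and $y$ is a function of $(T,U,\varepsilon)$, it follows that $E(V\mid y)=0$. Thus $\operatorname{col}(\Lambda)\subseteq\operatorname{col}(\Sigma B)$. As $\lambda_d>0$, both spaces have dimension $d$ and equal $\operatorname{col}(\eta)$. ∎

### A.2 Proof of Lemma 2

By Condition B, every linear form $V$ in $Z$ and every $V\in\mathcal V$ satisfies $\|V\|_{\psi_2}\le C\sigma(V)$. By scaling, assume $\sigma(V)=\sigma(V')=1$.

The product $VV'$ is sub-exponential, so Bernstein's inequality (Vershynin, 2018, Theorem 2.8.1) gives $\Pr\{|(E_n-E)VV'|>x\}\le2e^{-cnx^2}$ for $0<x\le1$.

Next let $G=n\sup_t|(E_n-E)V1(y\le t)|$, and let $\epsilon_i$ be independent random signs. For $u>0$,

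$$Ee^{uG}\le E\exp\Big\{2u\sup_t\Big|\sum_i\epsilon_iV_i1(y_i\le t)\Big|\Big\}\le2E\exp\Big\{2u\Big|\sum_i\epsilon_iV_i\Big|\Big\}\le4e^{Cnu^2}.$$

The first step is symmetrization. The second is Lévy's inequality $\Pr(\max_k|S_k|>x)\le2\Pr(|S_n|>x)$ for partial sums of independent symmetric variables, applied conditionally on the data sorted by $y$ (Ledoux and Talagrand, 1991, Lemma 6.3 and Proposition 2.3). Markov's inequality then gives $\Pr(G>nx)\le4e^{-cnx^2}$.

Since $|\mathcal V|\le6pq$ and $a\to0$, a union bound with $x=Ca$ proves (5) and (6) outside an event of probability $(2pq)^{-1}$.

Finally, an $n\times m$ matrix with independent, centred, isotropic rows of bounded sub-Gaussian norm has operator norm at most $C(\sqrt n+\sqrt m)$ with probability at least $1-2e^{-n}$ (Vershynin, 2018, Theorem 4.6.1). Apply this after whitening $W$ on the range of $\Sigma$, whose dimension is at most $\min(p,q)$. Since $\|\Sigma\|_2\le C$ and $2e^{-n}\le(2pq)^{-1}$, we obtain (7). ∎

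The rest of Appendix A is deterministic, on the event $\mathcal E$.

### A.3 Proof of Lemma 3

Let $\delta=\hat b-b$. Optimality gives $A^\top(t_1+t_2-A\delta)/n=\mu z$ for a subgradient $z$ of $\|\cdot\|_1$ at $\hat b$, and

$$z^\top\delta\ge\|\hat b\|_1-\|b\|_1\ge\|\delta_{J^c}\|_1-\|\delta_J\|_1.$$

Multiply the optimality equation by $2\delta^\top$. Using $2\langle t_1,A\delta\rangle_n\le\mu\|\delta\|_1$ and $2\langle t_2,A\delta\rangle_n\le m\mu^2+\|A\delta\|_n^2$, we get

$$\|A\delta\|_n^2+\mu\|\delta_{J^c}\|_1\le3\mu\|\delta_J\|_1+m\mu^2.$$

Form $v$ from $\delta$ by moving each coordinate in $J$ away from zero by $\mu/3$. The right side above equals $3\mu\|v_J\|_1$. Hence $v\in\mathcal C(J)$ and $\|A\delta\|_n^2\le3\sqrt m\,\mu\|v\|_2$. Since $v-\delta$ is supported in $J$,

$$k_1\|v\|_2\le\|A\delta\|_n+\|A(v-\delta)\|_n\le(3\sqrt m\,\mu\|v\|_2)^{1/2}+k_2\sqrt m\,\mu/3.$$

This yields $\|\delta\|_2\le\|v\|_2\le C(k_1,k_2)\sqrt m\,\mu$, and the bound on $\|A\delta\|_n$ follows. ∎

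To check the design hypothesis of this lemma, we use that, for any square matrix $G$ and $v\in\mathcal C(J)$,

$$|v^\top Gv|\le\|G\|_{\max}\|v\|_1^2\le16|J|\,\|G\|_{\max}\|v\|_2^2.\tag{10}$$

### A.4 Proof of Lemma 4

By (5), $\|\mathcal Z^\top\mathcal U_j/n\|_\infty\le\mu_{1j}/2$ when $C_1$ is large. By (5), (10) and $ra\to0$, the design $\mathcal Z$ satisfies the hypothesis of Lemma 3 for every $J$ of size $r$. Taking $b=\gamma_j$, $t_1=\mathcal U_j$ and $t_2=0$ gives $\|F_j\|_n\le C\zeta$.

Comparing the criterion (2) at $\hat\gamma_j$ and at $0$ gives

$$\|F_j\|_n^2\le\|\mathcal W_j\|_n^2+2\langle\mathcal U_j,\mathcal Z\hat\gamma_j\rangle_n-2\mu_{1j}\|\hat\gamma_j\|_1\le\|\mathcal W_j\|_n^2\le2\Sigma_{jj}.$$

The last assertion follows by expanding $\hat\Sigma=(\mathcal W+F)^\top(\mathcal W+F)/n$ and applying (5) and the Cauchy–Schwarz inequality. ∎

### A.5 Proof of Lemma 5

Let $\hat I_1,\dots,\hat I_H$ be the right-closed intervals cut out by the order statistics $y_{(hn/H)}$, $h<H$. If a variable $V$ has data vector $v$, then

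$$\|\Pi v\|_n^2=H\sum_h\{E_nV1(y\in\hat I_h)\}^2.\tag{11}$$

We also use $\theta\le Ca^2\le Cc_0\lambda_d$.

*Step 1: the eigenvalues.* Take a unit vector $b\in\operatorname{col}(B)$, and put $V=b^\top W$ and $\ell=b^\top\Lambda b=E\{E(V\mid y)^2\}$. By Lemma 1,

$$\kappa\le b^\top\Sigma b=b^\top\eta\eta^\top\Sigma b\le C\|\eta^\top b\|_2,$$

so $\ell\ge\lambda_d\|\eta^\top b\|_2^2\ge c\lambda_d$.

Applying (6) to the constant $1$ shows that the symmetric difference of $\hat I_h$ and $I_h$ has mass at most $Ca$ under the law of $y$. Applying (6) to the $d$ coordinates of $B^\top W$, and Cauchy–Schwarz to $E(V\mid y)$ on this symmetric difference, gives

$$|E_nV1(y\in\hat I_h)-EV1(y\in I_h)|\le Ca+C\sqrt{a\ell}.$$

Condition E with $v=\Gamma b$ and the law of total variance give $H\sum_h\{EV1(y\in I_h)\}^2\ge\ell/2$. Hence $\|\Pi\mathcal Wb\|_n\ge\sqrt\ell/2-Ca$ by (11).

Moreover, $\|Fb\|_n\le C\zeta\|b\|_1\le C\sqrt{c_0\lambda_d}$ by Lemma 4, and $\|\mathcal Wb\|_n\le C$ by (5). For small $c_0$, therefore,

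$$b^\top\hat\Lambda b\ge\|\Pi\hat{\mathcal X}b\|_n^2-\theta\|\hat{\mathcal X}b\|_n^2\ge c\lambda_d.$$

This holds for all unit vectors of a $d$-dimensional space, so $\hat\lambda_d\ge c\lambda_d$.

*Step 2: the pseudo-responses.* Put $v=\hat{\mathcal X}\hat\eta_k$. Then

$$\hat\lambda_k\tilde y_k=\Pi v-\theta(I-\Pi)v,\qquad \|\Pi v\|_n^2=\hat\lambda_k+\theta\|(I-\Pi)v\|_n^2.$$

Also $\|v\|_n^2\le\|\hat\Sigma\|_2\le C\{1+\min(p,q)/n+N\}$ by (7) and Lemma 4. It follows that

$$\|\Pi\tilde y_k\|_n^2\le\frac1{\hat\lambda_k}+\frac{\theta\|\hat\Sigma\|_2}{\hat\lambda_k^2}\le C\omega^2,\qquad \|(I-\Pi)\tilde y_k\|_n^2\le\theta\|\Pi\tilde y_k\|_n^2\le Ca^2\omega^2.\tag{12}$$

*Step 3: the eigenvectors.* Put $R=QW$ and $\mathcal R=\mathcal WQ$. By (4),

$$Q\hat\eta_k=\mathcal R^\top\tilde y_k/n+QF^\top\tilde y_k/n.$$

Lemma 1 gives $ER_j1(y\in I)=0$ for every interval $I$, so $\|\Pi\mathcal R_j\|_n\le Ca\,\sigma(R_j)$ by (6) and (11). Also $\|\mathcal R_j\|_n\le C\sigma(R_j)$ by (5). Splitting $\tilde y_k$ as in (12), we obtain

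$$|\langle\mathcal R_j,\tilde y_k\rangle_n|\le C\omega a\,\sigma(R_j),\qquad |\langle F_j,\tilde y_k\rangle_n|\le C\omega\|F_j\|_n.$$

The $\ell_\infty$ bound now follows from Lemma 4, $\sigma(R_j)\le C$ and $\|Q\|_\infty\le1+\Psi$. The $\ell_2$ bound follows from $\|Q\|_2\le1$, $\sum_j\|F_j\|_n^2\le CN$ and $a^2\sum_j\sigma(R_j)^2\le a^2\operatorname{tr}\Sigma\le CN$. ∎

### A.6 Proof of Theorem 1

The bounds on $\mu$ give $s\zeta^2\le d\lambda_d/C_2^2$, so Lemma 5 applies. Since $\lambda_d\le\|\Sigma\|_2\le C$, we also have $\zeta\le C\mu_0$.

On $\operatorname{col}(B)$ we have $\kappa\|b\|_2\le\|\Sigma b\|_2\le C\|b\|_2$. Hence the columns of $\tilde B$ have norm at most $1/\kappa$, and its smallest singular value is at least $c\tau$. Fix $k$ and write $b=\tilde\beta_k$.

*Part (a).* Decompose $\tilde y_k=\hat{\mathcal X}b+t_1+t_2$, where $t_1=\tilde y_k-\mathcal Wb$ and $t_2=-Fb$. By (4) and the definition of $b$,

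$$\hat{\mathcal X}^\top t_1/n=Q\hat\eta_k+(\Sigma-\mathcal W^\top\mathcal W/n)b-F^\top\mathcal Wb/n.$$

The three terms have $\ell_\infty$ norms at most $C\mu_0$, $Ca$ and $C\zeta$. These bounds come from Lemma 5, from (5) for the coordinates of $W$ and $B^\top W$, and from Lemma 4, respectively. Also $\|t_2\|_n\le C\zeta\|b\|_1\le C\sqrt s\,\zeta$.

By Lemma 4, (10) and $s\zeta\to0$, the design $\hat{\mathcal X}$ satisfies the hypothesis of Lemma 3 with $J=S$. For large $C_2$, that lemma gives

$$\|\hat B-\tilde B\|_F\le C\sqrt s\,\mu.\tag{13}$$

If $\tau=0$, there is nothing to prove. Otherwise $\mathcal P(B)=\tilde B\tilde B^+$, where the pseudoinverse satisfies $\|\tilde B^+\|_2\le C/\tau$. Since $\hat B$ has rank at most $d$,

$$\|\mathcal P(\hat B)-\mathcal P(B)\|_F\le\sqrt2\,\|\{I-\mathcal P(\hat B)\}\mathcal P(B)\|_F=\sqrt2\,\|\{I-\mathcal P(\hat B)\}(\tilde B-\hat B)\tilde B^+\|_F\le C\sqrt s\,\mu/\tau.$$

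*Part (b).* Let $b+\delta$ minimize the criterion (3) among vectors supported in $S$. Lemma 3, applied to the columns in $S$, gives $\|\delta\|_1\le Cs\mu$. The negative gradient of the squared loss at $b+\delta$ equals $g-\Sigma\delta$, where

$$g=\hat{\mathcal X}^\top(t_1+t_2)/n-(\hat\Sigma-\Sigma)\delta.$$

Since $\|b\|_1\le C\|B\|_1$, for large $C_2$ and $n$ we have

$$\|g\|_\infty\le C(\mu_0+\|B\|_1\zeta+s\zeta\mu)\le\alpha\mu/4.$$

Optimality on $S$ gives, for a subgradient $z$ of $\|\cdot\|_1$ at $(b+\delta)_S$,

$$\delta_S=\Sigma_{SS}^{-1}(g_S-\mu z).\tag{14}$$

Consequently

$$\|(g-\Sigma\delta)_{S^c}\|_\infty\le\alpha\mu/4+(1-\alpha)(1+\alpha/4)\mu<\mu,$$

so $b+\delta$ is an unrestricted minimizer. All minimizers share their fitted values, and hence their gradient. The strict inequality forces them all to vanish outside $S$. Since $\hat\Sigma_{SS}$ is invertible, $\hat\beta_k=b+\delta$.

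Finally, (14) gives $\|\delta\|_\infty\le(1+\alpha/4)\varphi\mu\le2\varphi\mu/(2-\alpha)$. Under (8), every row of $\hat B$ indexed by $S$ is therefore nonzero.

*Part (c).* By Lemma 5, $1-\tau^2=\|Q\hat\eta\|_2^2\le\sum_k\|Q\hat\eta_k\|_2^2\le C\omega^2N$. ∎

## Appendix B. Additional derivations

This appendix proves Proposition 1 and is not used in the proof of Theorem 1. Constants in $O(\cdot)$ may depend on $C_1$ and $C_*$.

### B.1 The models

Let $Z$ and $U$ be independent $N(0,I_p)$ vectors, let $S=\{1,\dots,s\}$, and let $e_j$ be the $j$th coordinate vector. For a unit vector $\beta$ with support $S$, set

$$y=\beta^\top X+U_1,\qquad \gamma_j=e_j+\nu1(j\in S)e_p.$$

We use two choices of parameters:

- **Model (i):** $\nu=0$, $s=2$, $\beta_S=(3,1)^\top/\sqrt{10}$ and $p\asymp n^{1/\alpha_0}$.
- **Model (ii):** $\nu=a$, $s=p-1$, $\beta_j=s^{-1/2}$ on $S$ and $p\asymp n^{1/4}$.

In both models $sa\to0$, $\|\Sigma-I\|_\infty\to0$ and $E(Z\mid y)=\Gamma\beta\,y/\operatorname{var}(y)$. All the conditions other than sliced stability follow directly, with Condition 7 of NHMW read up to the rounding of $q$. Also

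$$\Gamma\beta=\beta+\nu\|\beta\|_1e_p,\qquad \Sigma\beta=(1+\nu^2s)\beta+\nu\|\beta\|_1e_p.$$

The numbers $\Psi_2$ and $\Psi$ are the $1$-norms of the projections onto these two vectors, so both are bounded. Hence $\mu=\mu_*\asymp a$. Moreover $\omega\asymp1$, because $p\log p=o(n^2)$.

For sliced stability, standardize $y$ and let $y'$ be $y$ clipped to $[-H^{1/4},H^{1/4}]$. Over any partition into intervals, the within-interval variances of $y'$ sum to at most $4H^{1/2}$. Also $E(y-y')^2\le3H^{-1/2}$. When the $H$ intervals have probabilities of order $1/H$, the average within-interval variance of $y$ is therefore $O(H^{-1/2})$, as required.

We now work on $\mathcal E$. The minimizer of (2) among multiples of $e_j$ is $\pi_je_j$, with $\pi_j=1+O(a)$ by (5). For $l\ne j$,

$$|\langle\mathcal Z_l,\mathcal X_j-\pi_j\mathcal Z_j\rangle_n|\le\mu_{1j}/2+\nu+O(a^2)<\mu_{1j}.$$

So $\pi_je_j$ is the unrestricted minimizer, and $\hat{\mathcal X}_j=\pi_j\mathcal Z_j$. As $d=1$, we drop the index $k$.

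### B.2 Proof of Proposition 1(i)

Here $\Sigma=I$ and we may take $\eta=\beta$. The columns $\mathcal Z_j$ with $j>2$ are independent of $\Pi$, so $\sum_{j>2}\|\Pi\mathcal Z_j\|_2^2\sim\chi^2_{H(p-2)}$. With probability tending to one, the matrix $\hat{\mathcal X}^\top\Pi\hat{\mathcal X}/n$, whose rank is at most $H$, thus has trace at least $cp/n$.

By (7) and Lemma 4, $\theta\|\hat\Sigma\|_2=o(1)$, so $\hat\lambda\ge cp/n$. Then (4) and (12) give

$$\tau=|\langle\hat{\mathcal X}\beta,\tilde y\rangle_n|\le C\|\tilde y\|_n\le C\sqrt{n/p}.$$

Theorem 1(b) applies with $\alpha=1$, so $\hat\beta$ is supported in $S$. By (14),

$$\hat\beta_S=\pm\tau\beta_S+g_S-\mu z,\qquad \|g\|_\infty\le\mu/4.$$

If $\hat\beta=0$, the projection error equals $1$. Otherwise it equals $|v^\top\hat\beta_S|/(\sqrt5\,\|\hat\beta\|_2)$, where $v=(1,-3)^\top$.

If the two entries of $\hat\beta_S$ have nonpositive product, this ratio is at least $1/\sqrt5$. If their product is positive, then $z=\pm(1,1)^\top$. In that case $|v^\top\hat\beta_S|\ge2\mu-\mu=\mu$, while $\|\hat\beta\|_2\le\tau+2\mu$. In every case the error is at least $c\min(1,\mu/\tau)$. ∎

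### B.3 Proof of Proposition 1(ii)

Since $N\le p\zeta^2\to0$, Theorem 1(c) gives $\tau\to1$. Condition (8) holds because $\varphi\to1$ and $\sqrt s\,\mu\to0$.

The formula for $\Sigma\beta$ shows that $|e_p^\top\eta|\sim a\sqrt s$. By Lemma 5, $\|Q\hat\eta\|_\infty=O(a)$, so also $|e_p^\top\hat\eta|\sim a\sqrt s$.

Suppose $\hat S\subseteq S$. By (13) and $\pi_j=1+O(a)$, we can write $\hat{\mathcal X}\hat\beta=\mathcal Z(\tilde\beta+v)$, where $v$ is supported in $S$ and $\|v\|_1=O(sa)=o(1)$. The vector $\tilde\beta$ is a bounded multiple of $\beta$, and $\mathcal Z_p$ is independent of $\mathcal Z\beta$. Together with (5), this gives

$$\langle\hat{\mathcal X}_p,\hat{\mathcal X}\hat\beta\rangle_n=O_P(n^{-1/2})+o(a).$$

Optimality in coordinate $p$ requires $|e_p^\top\hat\eta-\langle\hat{\mathcal X}_p,\hat{\mathcal X}\hat\beta\rangle_n|\le\mu=O(a)$. Since $s\to\infty$, this fails with probability tending to one. Hence $\hat S\ne S$ with probability tending to one. ∎
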